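# Moderate Deviations for Commitment over Gaussian Unfair Noisy Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian unfair noisy channel (UNC), the noise variance is fixed over a block and lies in $[\gamma^2,\delta^2]$. Honest parties do not know it, and a cheater may choose it. Budkuley, Joshi, Mamindlapally and Yadav gave a lower bound on the commitment capacity of this channel under a power constraint. We determine the first two terms of the optimal commitment length, over all interactive protocols, for $n$ channel uses and error $e^{-\lambda}$ with $\ln n\ll\lambda\ll n$.

Let an honest committer have finite power $P$ and a cheating one have power $P'\in[P,\infty]$. Put $E_*=\min\{\delta^2-\gamma^2,P'-P\}$. If $E_*\ge\gamma^2$, not even one bit can be committed with vanishing error. If $0<E_*<\gamma^2$, the optimal length is $n\mathbb C-(B+o(1))\sqrt{2n\lambda}$ nats. If $E_*=0$, it is $\frac n4\ln\frac n\lambda+B'n+o(n)$ nats. The constants $\mathbb C,B,B'$ are explicit. The last case includes the finite-power model of Budkuley et al., in which $P'=P$. The capacity of that model is therefore infinite, however wide the variance interval is.

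## I. Introduction

A commitment scheme lets Alice fix a string now and disclose it to Bob later. Bob should learn nothing about the string in the meantime, and Alice should be unable to change it. Blum [1] obtained such schemes from computational assumptions. Crépeau and Kilian [2] showed that channel noise can replace these assumptions.

Winter, Nascimento and Imai [3] found the commitment capacity of discrete memoryless channels. Nascimento et al. [4] proved that it is infinite for the additive white Gaussian noise (AWGN) channel. Recently, Colomer et al. [5] showed that length $(\frac14-o(1))n\log n$ is achievable over an AWGN channel of known variance.

Damgård, Kilian and Salvail [6] introduced unfair noisy channels to model noise that a cheater partly controls. Crépeau, Dowsley and Nascimento [7] found the capacity of the binary UNC for protocols whose public messages are independent of the channel output given the input. Related models appear in [8], [9]. Our subject is the Gaussian version, studied by Budkuley et al. [10].

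**Definition 1 (Gaussian UNC [10]).** Let $0<\gamma\le\delta<\infty$. A Gaussian UNC$[\gamma^2,\delta^2]$ adds i.i.d. $\mathcal N(0,s^2)$ noise to its inputs, for a single $s\in[\gamma,\delta]$. Honest parties are not told $s$. A cheating party chooses $s$ in secret. The *elasticity* is $E:=\delta^2-\gamma^2$.

The main achievability theorem of [10] says that, under power constraint $P$, the capacity is at least
$$\mathbb C_L=\tfrac12\ln\frac PE-\tfrac12\ln\Big(1+\frac P{\gamma^2}\Big).\tag{1}$$
That paper also proves impossibility for $\delta^2\ge2\gamma^2$ when inputs are unconstrained. It gives no upper bound for finite $P$, and asks whether its impossibility argument extends to that case.

The answer depends on the power $P'$ available to a *cheating* Alice. The finite-power model of [10] has $P'=P$, while its impossibility argument places no limit on her. We treat every finite $P>0$ and every $P'\in[P,\infty]$. The governing parameter is the *effective elasticity*
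$$E_*:=\min\{E,\;P'-P\}.$$

**Contributions:** We work in the moderate deviations regime, familiar from channel coding [11], [12], where the error $e^{-\lambda}$ vanishes but $\lambda=o(n)$. All our converses allow arbitrary interaction and adaptive inputs.

- For $E_*\ge\gamma^2$, we rule out commitment to a single bit with vanishing error (Theorem 1).
- For $0<E_*<\gamma^2$ and $\ln n\ll\lambda\ll n$, we find the optimal length up to $o(\sqrt{n\lambda})$ (Theorem 2). This gives the exact second-order cost of the security level.
- For $E_*=0$ and $1\ll\lambda\ll n$, we find the optimal length, which is superlinear, up to $o(n)$ (Theorem 3). In the model for which (1) was stated, the capacity is thus infinite.

**Organization of paper:** Sections II and III give the tools and the model. Section IV states the results. Section V proves the converses and outlines the protocol. The Appendix contains the protocol and its full analysis.

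## II. Notation and Preliminaries

Logarithms are natural, vectors in $\mathbb R^n$ are boldface, and $\|\cdot\|$ is the Euclidean norm. Put
$$C_G(v):=\tfrac12\ln\Big(1+\frac Pv\Big),\qquad V:=\frac{P(P+2\gamma^2)}{2(P+\gamma^2)^2}.$$
Here $V$ is the dispersion of the AWGN channel with variance $\gamma^2$ [13]. Throughout, $\lambda=\lambda_n$ satisfies $\lambda\to\infty$ and $\lambda/n\to0$, and
$$\tau:=\sqrt{2\lambda/n}.$$
Thus $\tau\to0$, and both $\lambda$ and $\sqrt n$ are $o(n\tau)$. The parameters $P,P',\gamma,\delta$ do not depend on $n$.

Our first tool is Birgé's noncentral chi-square inequality [14, Lemma 8.1], rescaled. For $j=0$ it is the usual Gaussian tail bound.

**Lemma 1.** Let $\mathbf N\sim\mathcal N(0,s^2I_n)$, $\mathbf w\in\mathbb R^n$ and $j\ge0$. Put
$$S=j(\|\mathbf N\|^2-ns^2)+2\langle\mathbf w,\mathbf N\rangle,\qquad \sigma^2=2j^2s^4+4s^2\|\mathbf w\|^2/n.$$
For $t>0$, each of the events $\{S>n(\sigma t+js^2t^2)\}$ and $\{S<-n\sigma t\}$ has probability at most $e^{-nt^2/2}$.

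Our second tool compares two runs of an adaptive protocol. It is proved in Appendix E.

**Lemma 2.** Let $\mathbb Q,\mathbb Q'$ be $n$-round experiments with adaptively chosen inputs satisfying $\sum_iX_i^2\le nP$. Suppose they follow the same rules, except for one variable $O_i$ in each round. Given the past, $O_i$ has law $\mathcal N(m_i,v_1)$ under $\mathbb Q$ and $\mathcal N(m_i+d_i,v_0)$ under $\mathbb Q'$. Here $m_i,d_i$ are functions of the past, and $0<v_1\le2v_0$.

Suppose also that $d_i=\eta X_i+\Gamma_i$ for a constant $\eta$. Under $\mathbb Q$, the variable $\Gamma_i\sim\mathcal N(0,g)$, $g\ge0$, is independent of everything up to and including $X_i$. Define the *cost*
$$\Lambda=\frac n2\Big[\frac{v_1}{v_0}-1-\ln\frac{v_1}{v_0}+\frac{\eta^2P+g}{v_0}\Big].$$
Then, for $t>0$,
$$\mathbb Q\Big(\ln\frac{d\mathbb Q}{d\mathbb Q'}>\Lambda+t\Big)\le\frac{24(\Lambda+\Lambda^2/n)}{t^2}.\tag{2}$$

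Whenever the right side of (2) vanishes, every event $\mathcal B$ satisfies
$$\mathbb Q(\mathcal B)\le e^{\Lambda+t}\,\mathbb Q'(\mathcal B)+o(1).\tag{3}$$
If $\Lambda=O(\lambda)$, we may take $t=\lambda^{2/3}$. If $v_1/v_0\to1$, Taylor expansion gives
$$\Lambda=(1+o(1))\frac{\lambda}{\tau^2}\Big[\frac{(v_1-v_0)^2}{2v_0^2}+\frac{\eta^2P+g}{v_0}\Big].\tag{4}$$

## III. System Model and Problem Description

Alice holds a string $C$, uniform on a finite set $\mathcal C$. The parties have independent private keys $K_A,K_B$ with values in standard Borel spaces. They share a Gaussian UNC from Alice to Bob and an authenticated two-way noiseless link.

**Definition 2 (Commitment protocol).**

(a) *Commit phase.* Alice uses the UNC $n$ times, with input $\mathbf X$ and output $\mathbf Y$. Before, between and after these uses, the parties may exchange finitely many finite messages. These form the transcript $M$. Each action may depend on everything its sender has seen. An honest Alice always obeys $\|\mathbf X\|^2\le nP$, and a cheating Alice always obeys $\|\mathbf X\|^2\le nP'$. Bob's view is $V_B=(K_B,\mathbf Y,M)$.

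(b) *Reveal phase.* Alice announces an opening $(\tilde c,\tilde{\mathbf x})$ with $\|\tilde{\mathbf x}\|^2\le nP$. Bob accepts or rejects it by a test $T(\tilde c,\tilde{\mathbf x},V_B)$.

**Definition 3 (Security).** A protocol has *error $\epsilon$* if it has the following three properties.

- *$\epsilon$-sound:* For honest parties and every $s\in[\gamma,\delta]$, Bob rejects $(C,\mathbf X)$ with probability at most $\epsilon$.
- *$\epsilon$-concealing:* For honest Alice and every strategy of Bob, $I(C;V_B)\le\epsilon$.
- *$\epsilon$-binding:* For honest Bob and every strategy of Alice, the probability that she produces two openings with different strings, both passing the test, is at most $\epsilon$.

As in [7] and in the binding analysis of [10], Alice computes her two openings from her view after the commit phase.

Let $k^*(n,\epsilon)$ be the supremum of $\ln|\mathcal C|$ over protocols with $n$ channel uses and error $\epsilon$. The capacity $\mathbb C$ is the supremum of all $R$ such that, for every $\epsilon>0$, we have $k^*(n,\epsilon)\ge nR$ for all large $n$.

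## IV. Our Main Results

We begin with the range in which nothing can be committed.

**Theorem 1 (Impossibility).** Suppose $E_*\ge\gamma^2$, that is, $\delta^2\ge2\gamma^2$ and $P'\ge P+\gamma^2$. Then there is $\epsilon_0>0$ such that $k^*(n,\epsilon_0)=0$ for all large $n$.

The other two theorems involve a constant $\kappa$. Put $\mu:=1+E_*/P$ and $s_*^2:=\delta^2-E_*$. For $\omega\in[0,1]$ define
$$\begin{aligned}
\alpha(\omega)&:=\big(2\delta\sqrt P\,(\mu-\omega),\ \sqrt2\,\delta^2\omega\big),\\
\beta(\omega)&:=\big(2s_*\sqrt{\mu P}\,(1-\omega),\ \sqrt2\,s_*^2\omega,\ 2s_*\sqrt{\mu E_*}\big).
\end{aligned}$$
Let $\Omega=\{1\}$ if $E<P'-P$, let $\Omega=\{0\}$ if $E>P'-P$, and let $\Omega=[0,1]$ if $E=P'-P$. Set
$$\kappa:=\min_{\omega\in\Omega}\big(\|\alpha(\omega)\|+\|\beta(\omega)\|\big)>0.\tag{5}$$
Away from the boundary $P'=P+E$, this reads
$$\kappa=\begin{cases}
\sqrt{2\delta^4+4\delta^2E^2/P}+\sqrt{2\gamma^4+4\gamma^2E(P+E)/P},&P'>P+E,\\[2pt]
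2P'\big(\delta+\sqrt{\delta^2-(P'-P)}\big)/\sqrt P,&P'<P+E.
\end{cases}$$

**Theorem 2 (Second-order term).** Suppose $0<E_*<\gamma^2$. If $\lambda/\ln n\to\infty$ and $\lambda/n\to0$, then
$$k^*(n,e^{-\lambda})=n\big[C_G(E_*)-C_G(\gamma^2)\big]-\sqrt{2n\lambda}\,\Big(\sqrt V+\frac{\kappa}{2\mu E_*}\Big)+o(\sqrt{n\lambda}).$$
The upper bound needs only $\lambda\to\infty$ and $\lambda/n\to0$.

**Remark 1.** Each security requirement contributes one summand to the second term. Concealment gives $\sqrt V$, soundness gives the part with $\|\alpha\|$, and binding gives the part with $\|\beta\|$. In our protocol Bob's messages ignore $\mathbf Y$. Messages that depend on $\mathbf Y$ therefore improve neither term.

**Theorem 3 (Superlinear length).** Suppose $E_*=0$. If $\lambda\to\infty$ and $\lambda/n\to0$, then
$$k^*(n,e^{-\lambda})=\frac n4\ln\frac{nP^2}{2\kappa^2\lambda}-nC_G(\gamma^2)+o(n).$$
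In particular, for $P'=P$ and any $\gamma<\delta$,
$$k^*(n,e^{-\lambda})=\frac n4\ln\frac{nP}{32\,\delta^2\lambda}-\frac n2\ln\Big(1+\frac P{\gamma^2}\Big)+o(n).$$

**Remark 2.** When $P'=P$, unfairness affects only the linear term. Theorem 3 also covers the AWGN channel, where $E=0$. There its leading coefficient $\frac14$ agrees with the lower bound of [5], whose protocol needs no messages from Bob.

**Corollary 1.** The capacity is infinite if $E_*=0$. Otherwise
$$\mathbb C=\max\{0,\ C_G(E_*)-C_G(\gamma^2)\}.$$
It is positive if and only if $\delta^2<2\gamma^2$ or $P'<P+\gamma^2$.

*Proof.* For the lower bounds, take $\lambda=\sqrt n$. Conversely, if $R<\mathbb C$, then $k^*(n,e^{-\lambda})\ge nR$ for large $n$, provided $\lambda\to\infty$ slowly enough. Apply Theorem 1 or the upper bound of Theorem 2. ∎

**Remark 3.** The finite expression has the form of a Gaussian wiretap capacity [15]. For $E>0$ and every $P'$, the capacity exceeds (1) by at least $\frac12\ln(1+E/P)$.

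Corollary 1 also answers the question from [10]. For $\delta^2\ge2\gamma^2$, impossibility persists at finite power exactly when $P'\ge P+\gamma^2$. In particular it fails for $P'=P$. So the unconstrained threshold in [10] is not the limit of the finite-power problems with $P'=P$.

We do not determine the second term for fixed or exponentially small error, and we make no claim of computational efficiency.

## V. Proofs

### A. Converse: Proof of Theorem 1 and of the upper bounds

We first show that a noisy copy of Alice's input, together with Bob's view, determines $C$. This plan follows [3], [7]. We then bound $|\mathcal C|$ by a hypothesis-testing argument in the spirit of [16]. Perturbing the channel to obtain a moderate deviations converse is also a known device [11]. What is needed here is one perturbed experiment that can be compared with an honest run, with an attack by Alice and with an attack by Bob, each at cost below $\lambda$.

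Fix a sequence of protocols with error $e^{-\lambda}$, possibly along a subsequence of block lengths. Write $A=(C,K_A)$. The honest opening is a function of $(A,M)$.

In the *ideal experiment* $\mathbb Q$, both parties follow the protocol, but the channel is replaced by
$$U_i=X_i+W_i,\qquad Z_i=X_i+(1+\xi)W_i,\qquad Y_i=aU_i+N_i.\tag{6}$$
Here $W_i\sim\mathcal N(0,w)$ and $N_i\sim\mathcal N(0,\nu)$ are fresh independent noises. Neither party uses $\mathbf U$ or $\mathbf Z$.

**Lemma 3.** Let $a,b,w,\xi,\nu,s$ depend on $n$, with $a,b\to1$, $w>0$ bounded, $\xi\ge0$, $\nu>0$ and $s\in[\gamma,\delta]$. Suppose there are constants $\rho_0<1$ and $\eta_0>0$ such that, for large $n$,
$$\frac{(a-1)^2P}{\delta^2}+\frac{(a^2w+\nu-\delta^2)^2}{2\delta^4}\le\rho_0\tau^2,\tag{7}$$
$$\frac{(a-b)^2(P+w)}{s^2}+\frac{(\nu-s^2)^2}{2s^4}+\frac{\xi^2wP}{(P+w)s^2}\le\rho_0\tau^2,\tag{8}$$
$$b^2(P+w)\le P'-\eta_0\tau.\tag{9}$$
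Then there are functions $f=f_n$ with $\mathbb Q(f(\mathbf Z,V_B)=C)\to1$.

*Proof.* Put $t=\lambda^{2/3}$.

*Step 1: the honest opening is accepted.* Ignore $\mathbf W,\mathbf U,\mathbf Z$. Given the past, $Y_i$ then has law $\mathcal N(aX_i,a^2w+\nu)$. Compare this with an honest run at variance $\delta^2$. By (4) and (7), the cost is at most $(\rho_0+o(1))\lambda$. Soundness and (3) show that Bob accepts with $\mathbb Q$-probability $1-o(1)$.

*Step 2: a second opening.* Extend $\mathbb Q$ by drawing $A'=(C',K_A')$, with fresh randomness, from the conditional law of $A$ given $(\mathbf Z,V_B)$. The triples $(A',\mathbf Z,V_B)$ and $(A,\mathbf Z,V_B)$ have the same law. So the opening computed from $(A',M)$ is also accepted with probability $1-o(1)$.

Next,
$$\|\mathbf U\|^2\le n(P+w)+\sum_i(2X_iW_i+W_i^2-w).$$
The sum is a martingale with second moment $O(n)$. Since $\sqrt n=o(n\tau)$, condition (9) and Chebyshev's inequality give $\|b\mathbf U\|^2\le nP'$ with probability $1-o(1)$.

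Let $\mathcal B$ be the event that both openings are accepted, $\|b\mathbf U\|^2\le nP'$, and $C\ne C'$. We have shown that
$$\mathbb Q(C\ne C')\le\mathbb Q(\mathcal B)+o(1).\tag{10}$$

*Step 3: sampling without Bob's view.* Alice cannot draw $A'$ as above, because she does not know $V_B$. Let $\mathbb Q_1$ be experiment (6) with the last equation replaced by $Y_i=hZ_i+N_i$. The change in the mean of $Y_i$ is
$$(h-a)X_i+(h(1+\xi)-a)W_i.$$
Choose $h$ to minimize $(h-a)^2P+(h(1+\xi)-a)^2w$. The cost of comparing $\mathbb Q$ with $\mathbb Q_1$ is then
$$\Lambda_1=\frac n{2\nu}\cdot\frac{a^2\xi^2wP}{P+(1+\xi)^2w}.$$

Under $\mathbb Q_1$, the variable $A$ is conditionally independent of $V_B$ given $(\mathbf Z,M)$. To see this, write the joint density with respect to the prior laws of $A$ and $K_B$, Lebesgue measure for $\mathbf Z,\mathbf Y$, and counting measure for $M$. It is a product of two factors.

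- The first depends only on $(A,\mathbf Z,M)$. It is the indicator that Alice's messages are the prescribed ones, times the Gaussian densities of the $Z_i-X_i$.
- The second depends only on $(K_B,\mathbf Y,\mathbf Z,M)$. It is the corresponding indicator for Bob, times the Gaussian densities of the $Y_i-hZ_i$.

Let $\pi(\cdot\mid\mathbf Z,M)$ be the conditional law of $A$ under $\mathbb Q_1$. Let $L_1(A,\mathbf Z,V_B)=d\mathbb Q/d\mathbb Q_1$, and let $\bar L_1(\mathbf Z,V_B)$ be the likelihood ratio of the marginals on $(\mathbf Z,V_B)$. By Bayes' rule, the conditional law used in Step 2 has density $L_1/\bar L_1$ with respect to $\pi$.

*Step 4: Alice's attack.* Alice sets the variance to $s^2$ and runs her honest program. She draws each $W_i$ herself and transmits $bU_i$ in place of $X_i$. At the end she draws $A'$ from $\pi(\cdot\mid\mathbf Z,M)$ and outputs the two openings. Call this experiment $\mathbb Q_2$.

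To respect her power limit, she gives up and sends zeros as soon as the next symbol would exceed it. This does not affect the runs in $\mathcal B$. Hence binding gives $\mathbb Q_2(\mathcal B)\le e^{-\lambda}$, where $\mathbb Q_2$ denotes the experiment without this stopping rule.

Let $L_2$ be the likelihood ratio of $\mathbb Q$ to $\mathbb Q_2$ on $(A,\mathbf Z,V_B)$. It compares $\mathcal N(aU_i,\nu)$ with $\mathcal N(bU_i,s^2)$. Let $\Lambda_2$ be its cost. By (4) and (8),
$$\Lambda_1+\Lambda_2\le(\rho_0+o(1))\lambda.$$
With $A'$ included, the likelihood ratio is
$$\frac{d\mathbb Q}{d\mathbb Q_2}=L_2(A,\mathbf Z,V_B)\,\frac{L_1(A',\mathbf Z,V_B)}{\bar L_1(\mathbf Z,V_B)}.$$
By (2) and the equality of laws in Step 2, the factors $L_1$ and $L_2$ are at most $e^{\Lambda_1+t}$ and $e^{\Lambda_2+t}$ with $\mathbb Q$-probability $1-o(1)$. Also $\mathbb Q(\bar L_1<e^{-t})\le e^{-t}$. Therefore
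$$\mathbb Q(\mathcal B)\le e^{\Lambda_1+\Lambda_2+3t-\lambda}+o(1)=o(1).$$

By (10), $\mathbb Q(C=C')\to1$. Finally,
$$\mathbb Q(C=C')=\mathbb E\sum_c\mathbb Q(c\mid\mathbf Z,V_B)^2\le\mathbb E\max_c\mathbb Q(c\mid\mathbf Z,V_B).$$
So we may take $f$ to be the most likely value of $C$. ∎

**Proof of Theorem 1.** Suppose the theorem fails. Then, along some sequence $n\to\infty$, there are protocols with $|\mathcal C|\ge2$ and vanishing error. By enlarging the errors, we may assume $\lambda=o(n)$. A protocol remains secure when $\delta$ is decreased, so we may also assume $\delta^2=2\gamma^2$. Take
$$a=1,\qquad\xi=0,\qquad w=\nu=s^2=\gamma^2,\qquad b=1-\frac{\gamma\tau}{2\sqrt{P+\gamma^2}}.$$
Conditions (7)–(9) hold with $\rho_0=1/4$.

Now let Bob set the variance to $\gamma^2$, call his output $Z_i$, add $N_i$ himself, and run his honest program on the sum. This realizes $\mathbb Q$ exactly, and he knows $(\mathbf Z,V_B)$. By Lemma 3 and Fano's inequality, his information about $C$ is at least $\ln2-o(1)$. This contradicts concealment. ∎

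**Proof of the upper bounds in Theorems 2 and 3.** Assume $0\le E_*<\gamma^2$. Fix $\kappa'\in(0,\kappa)$ and $\rho\in(0,1)$.

*Step 1: choice of the ideal experiment.* Consider
$$\ell(\omega)=\alpha(\omega)\cdot(u_1,u_2)+\beta(\omega)\cdot(u_3,u_4,u_5),$$
with $(u_1,u_2)$ and $(u_3,u_4,u_5)$ in their closed unit balls. This expression is affine in $\omega$ and linear in $u$. By the minimax theorem, $\max_u\min_{\omega\in\Omega}\ell(\omega)=\kappa$. All entries of $\alpha$ and $\beta$ are nonnegative, so we may take all $u_i\ge0$. After shrinking $u$ slightly,
$$u_1^2+u_2^2<1,\qquad u_3^2+u_4^2+u_5^2<1,\qquad \ell(\omega)>\kappa'\ \text{ for all }\omega\in\Omega.$$
Set
$$\begin{aligned}
a&=1-\tau\delta u_1/\sqrt P,& b&=a-\tau s_*u_3/\sqrt{\mu P},\\
\xi&=\tau s_*u_5\sqrt{\mu/E_*},& w&=(E_*+\kappa'\tau)/(1+\xi)^2,\\
\nu&=\min\{\delta^2,\ \delta^2+\sqrt2\,\delta^2u_2\tau-a^2w\},\quad& s^2&=\min\{\delta^2,\ \nu+\sqrt2\,s_*^2u_4\tau\},
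\end{aligned}$$
with $\xi=0$ when $E_*=0$. Then $w\to E_*$ and $\nu,s^2\to s_*^2$. Moreover,
$$0\le a^2w+\nu-\delta^2\le\sqrt2\,\delta^2u_2\tau,\qquad 0\le s^2-\nu\le\sqrt2\,s_*^2u_4\tau.\tag{11}$$
So the left side of (7) is at most $(u_1^2+u_2^2)\tau^2$. The left side of (8) is at most $(u_3^2+u_4^2+u_5^2+o(1))\tau^2$.

Expanding in $\tau$ gives $w=E_*+\tau(\kappa'-2s_*\sqrt{\mu E_*}\,u_5)+O(\tau^2)$, and hence
$$\begin{aligned}
s^2&=\min\{\delta^2,\ s_*^2+\tau(\ell(1)-\kappa')+O(\tau^2)\},\\
b^2(P+w)&=P+E_*-\tau(\ell(0)-\kappa')+O(\tau^2).
\end{aligned}$$
Either $s_*>\gamma$, or $s_*=\gamma$ and $1\in\Omega$. In both cases $s\in[\gamma,\delta]$ for large $n$. Either $P+E_*<P'$, or $P+E_*=P'$ and $0\in\Omega$. In both cases (9) holds. Thus Lemma 3 provides a function $f$.

*Step 2: an observation for a cheating Bob.* Put
$$\sigma_0=\sqrt{2\gamma^4+4\gamma^6/P},\qquad v=\gamma^2-\rho\sigma_0\tau.$$
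Then
$$C_G(v)=C_G(\gamma^2)+\rho\tau\sqrt V+O(\tau^2).\tag{12}$$
For large $n$, the difference $v-w$ is positive and bounded away from zero. Also $v<\delta^2\le w+\nu/a^2$, by (11) and $0<a\le1$.

We can therefore split $N_i/a=N_i'+N_i''$ into independent Gaussians, where $N_i'$ has variance $v-w$. Put $Y_i'=U_i+N_i'$. Then $Y_i'-X_i\sim\mathcal N(0,v)$ and $Y_i=a(Y_i'+N_i'')$. From now on we generate each round of $\mathbb Q$ in the order $X_i,Y_i',Z_i,Y_i$.

*Step 3: a short list containing $C$.* Let $(X^\circ,Y^\circ,Z^\circ)$ be one copy of $(X_i,Y_i',Z_i)$ with Gaussian input $X^\circ\sim\mathcal N(0,P)$. Let $\mathbb Q_3$ agree with $\mathbb Q$, except that $Z_i$ is drawn from the law of $Z^\circ$ given $Y^\circ=Y_i'$.

Lemma 2 applies with $v_1=\operatorname{Var}(Z^\circ\mid X^\circ,Y^\circ)$ and $v_0=\operatorname{Var}(Z^\circ\mid Y^\circ)$. The shift $d_i$ is linear in $X_i$ and $Y_i'-X_i$. The law of total variance gives $\eta^2P+g=v_0-v_1$. Hence the cost is
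$$\begin{aligned}
\Lambda_3&=\tfrac n2\ln(v_0/v_1)=nI(X^\circ;Z^\circ\mid Y^\circ)\\
&=n\big[I(X^\circ;Z^\circ)-I(X^\circ;Y^\circ)+I(X^\circ;Y^\circ\mid Z^\circ)\big]\\
&\le n\big[C_G(E_*+\kappa'\tau)-C_G(v)\big]+O(\lambda).
\end{aligned}\tag{13}$$
For the last line, note that $Y_i'=Z_i-\xi W_i+N_i'$. This gives
$$I(X^\circ;Y^\circ\mid Z^\circ)\le\tfrac12\ln\Big(1+\frac{\xi^2w}{v-w}\Big)=O(\tau^2).$$

If $E_*>0$, then $\Lambda_3=O(n)$, and we take $t=n^{1/2}\lambda^{1/4}$. If $E_*=0$, then $\Lambda_3=O(n\ln n)$, and we take $t=n^{2/3}$. In both cases the right side of (2) vanishes. Define
$$\mathcal L(\mathbf Y',V_B)=\big\{c:\ \mathbb Q_3\big(f(\mathbf Z,V_B)=c\mid\mathbf Y',V_B\big)\ge e^{-\Lambda_3-2t}\big\}.$$
This list has at most $e^{\Lambda_3+2t}$ elements. Under $\mathbb Q_3$, the vector $\mathbf Z$ is independent of $(C,V_B)$ given $\mathbf Y'$. Thus
$$\mathbb Q_3\big(f(\mathbf Z,V_B)=C,\ C\notin\mathcal L\big)\le e^{-\Lambda_3-2t}.$$
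By (3) and Lemma 3, $\mathbb Q(C\in\mathcal L)\to1$.

*Step 4: Bob's attack.* Put $\zeta=1+2\rho\gamma^4\tau/(P\sigma_0)$. Bob sets the variance to $\gamma^2$, divides each output by $\zeta$, and calls the result $Y_i'$. He feeds $a(Y_i'+N_i'')$ to his honest program, and at the end he computes $\mathcal L$.

Compare $\mathbb Q$, with $\mathbf Z$ omitted, to this attack. The variable $\zeta Y_i'$ has conditional law $\mathcal N(\zeta X_i,\zeta^2v)$ in the former and $\mathcal N(X_i,\gamma^2)$ in the latter. Since
$$\frac{(\zeta-1)^2P}{\gamma^2}+\frac{(\zeta^2v-\gamma^2)^2}{2\gamma^4}=(\rho^2+o(1))\tau^2,$$
the cost is $(\rho^2+o(1))\lambda$. By (3), the probability $p_1$ that $C\in\mathcal L$ in the attack is at least $e^{-\lambda}$ for large $n$.

If $C$ were independent of Bob's view, this probability would be some $p_0\le e^{\Lambda_3+2t}/|\mathcal C|$. Concealment and data processing give
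$$e^{-\lambda}\ge p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln\frac{1-p_1}{1-p_0}\ge p_1\ln\frac{p_1}{p_0}-p_1.$$
Hence $\ln(p_1/p_0)\le2$, and so $\ln|\mathcal C|\le\Lambda_3+2t+\lambda+2$. By (12) and (13),
$$\ln|\mathcal C|\le n\big[C_G(E_*+\kappa'\tau)-C_G(\gamma^2)-\rho\tau\sqrt V\big]+2t+O(\lambda).$$

If $E_*>0$, then $t=o(n\tau)$ and
$$C_G(E_*+\kappa'\tau)=C_G(E_*)-\frac{\kappa'\tau}{2\mu E_*}+O(\tau^2).$$
If $E_*=0$, then $t=o(n)$ and $C_G(\kappa'\tau)=\frac12\ln\frac P{\kappa'\tau}+o(1)$. The sequence of protocols was arbitrary. Letting $\kappa'\uparrow\kappa$ and $\rho\uparrow1$ proves both upper bounds. ∎

### B. Achievability: The lower bounds in Theorems 2 and 3

**Overview:** Alice transmits a random point of a sphere, answers two hash challenges, and masks $C$ with an extracted key. This design comes from [6], [7], and [10] uses it for Gaussian UNCs. Our gain comes from Bob's test.

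In [10], Bob checks the distance between $\mathbf Y$ and the revealed point $\mathbf x$. We instead bound
$$\omega\|\mathbf Y\|^2-2\mu\langle\mathbf x,\mathbf Y\rangle,$$
where $\omega$ attains the minimum in (5). For $\omega=1$, this tests the distance from $\mathbf Y$ to the scaled point $\mu\mathbf x$. For $\omega=0$, it tests that $\langle\mathbf x,\mathbf Y\rangle$ is at least about $nP$.

The second case explains why the capacity is infinite when $P'=P$. The mean of $\langle\mathbf x,\mathbf Y\rangle$ does not depend on the noise variance. A transmitted vector of power at most $P$ can have inner product near $nP$ with $\mathbf x$ only if it is close to $\mathbf x$.

In general, the points that Alice has a non-negligible chance of opening lie in a spherical cap. Claim 1 in the Appendix bounds this cap sharply enough to match the converse.

## Appendix

### A. Our Achievability Protocol

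Assume $0\le E_*<\gamma^2$, and let $n$ be large. Fix $\kappa''>\kappa$ and a minimizer $\omega\in\Omega$ in (5). Put $\epsilon=e^{-\lambda}$, and define $t_1,t_2>0$ by
$$e^{-nt_1^2/2}=\epsilon/8,\qquad e^{-nt_2^2/2}=\epsilon/(2n^2).$$
Then $t_1=(1+o(1))\tau$ and $t_2\to0$. Set
$$p=\Big(\frac{\mu E_*+\kappa''\tau}{\mu^2P}\Big)^{(n-1)/2},\qquad I_0=n\big(C_G(\gamma^2)+t_2\sqrt V\big).$$
The base of the power tends to $E_*/(P+E_*)<1$.

Let $\Sigma$ be the sphere $\|\mathbf x\|^2=nP$, with its uniform probability measure. A cubic grid of side $n^{-3/2}$ divides $\Sigma$ into $m_0=e^{O(n\ln n)}$ pieces of diameter at most $1/n$. Divide each piece into *cells* of measure exactly $p/m_0$ and at most one smaller cell. Let $J(\mathbf x)$ be the cell containing $\mathbf x$. Put
$$m_1=2m_0,\qquad m_2=\lceil4n^4/\epsilon\rceil,\qquad|\mathcal C|=\Big\lfloor\frac{\epsilon\,e^{-I_0}}{4m_2p}\Big\rfloor,\tag{14}$$
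and regard $\mathcal C$ as a cyclic group.

**Commit phase.**

(C1) Alice transmits a uniformly random $\mathbf X\in\Sigma$. Write $J=J(\mathbf X)$.

(C2) Bob sends a uniformly random function $G_1$ from the cells to $\{1,\dots,m_1\}$. Alice returns $h_1=G_1(J)$.

(C3) Bob sends a uniformly random function $G_2$ from the cells to $\{1,\dots,m_2\}$. Alice returns $h_2=G_2(J)$.

(C4) Alice sends a uniformly random function $\mathrm{Ext}$ from the cells to $\mathcal C$, together with $D=C+\mathrm{Ext}(J)$.

**Reveal phase.**

(R1) Alice announces $(c,\mathbf x)$.

(R2) Bob checks that $\mathbf x\in\Sigma$, that $J(\mathbf x)$ has hash values $h_1,h_2$, and that $D=c+\mathrm{Ext}(J(\mathbf x))$.

(R3) He accepts if these checks pass and if, for both $j=\omega$ and $j=1$,
$$F_j:=\frac{j\|\mathbf Y\|^2-2\mu\langle\mathbf x,\mathbf Y\rangle}{n}\le j(P+\delta^2)-2\mu P+t_1\|\alpha(j)\|+\delta^2t_1^2.\tag{15}$$

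### B. Length of the Committed String

By (14), $\ln|\mathcal C|=\ln(1/p)-I_0-O(\lambda+\ln n)$.

Under the hypotheses of Theorem 2, we have $t_2=(1+o(1))\tau$, and so
$$\ln|\mathcal C|=n\big[C_G(E_*)-C_G(\gamma^2)\big]-n\tau\Big(\sqrt V+\frac{\kappa''}{2\mu E_*}\Big)+o(n\tau).$$
Under those of Theorem 3,
$$\ln|\mathcal C|=\frac n2\ln\frac P{\kappa''\tau}-nC_G(\gamma^2)+o(n).$$
In both cases $0<\ln|\mathcal C|\le n^2$ for large $n$. Since $\kappa''>\kappa$ is arbitrary, both lower bounds follow once we show that the protocol has error $\epsilon$.

### C. Security Analysis

**(i) Soundness.** Let $\mathbf Y=\mathbf x+\mathbf N$, with $\mathbf x\in\Sigma$ and noise variance $s^2\le\delta^2$. Then
$$nF_j=n\big[j(P+s^2)-2\mu P\big]+j(\|\mathbf N\|^2-ns^2)+2(j-\mu)\langle\mathbf x,\mathbf N\rangle.$$
Lemma 1 applies with
$$\sigma^2=2j^2s^4+4s^2(\mu-j)^2P\le\|\alpha(j)\|^2.$$
Each test (15) therefore fails with probability at most $\epsilon/8$. The checks in (R2) always pass.

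**(ii) Concealment.** Bob can simulate any larger variance by adding noise, so we may assume he chooses $\gamma^2$. Let $\varphi_v$ be the density of $\mathcal N(0,vI_n)$. Since $\|\mathbf X\|^2=nP$,
$$\ln\frac{\varphi_{\gamma^2}(\mathbf Y-\mathbf X)}{\varphi_{P+\gamma^2}(\mathbf Y)}=nC_G(\gamma^2)-\frac{P}{2\gamma^2(P+\gamma^2)}\Big[\|\mathbf N\|^2-n\gamma^2-\frac{2\gamma^2}P\langle\mathbf X,\mathbf N\rangle\Big].$$
Let $\mathcal G$ be the event that this quantity is at most $I_0$. The lower tail in Lemma 1 gives $\mathbb P(\mathcal G^c)\le\epsilon/(2n^2)$.

Let $V_0=(K_B,\mathbf Y,h_1,h_2)$. It determines Bob's view before (C4), however he chooses $G_1$ and $G_2$. On $\mathcal G$, the law of $(\mathbf X,\mathbf Y)$ is at most $e^{I_0}$ times a law under which $\mathbf X$ is uniform and independent of $\mathbf Y$. For fixed $(K_B,\mathbf Y)$, any estimator $\hat J(V_0)$ takes at most $m_1m_2$ values. Each cell has measure at most $p/m_0$. Hence
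$$\mathbb P(\hat J=J,\ \mathcal G)\le e^{I_0}m_1m_2\,p/m_0=2m_2\,p\,e^{I_0}.\tag{16}$$

We now use the privacy amplification bound of [17]. If a random cell has largest point probability $q$, then its image under $\mathrm{Ext}$ has expected collision probability at most $q+1/|\mathcal C|$. By Jensen's inequality, the entropy of the image given $\mathrm{Ext}$ is at least $\ln|\mathcal C|-q|\mathcal C|$. Apply this conditionally on $V_0$ and $\mathcal G$, and average using (16):
$$H(\mathrm{Ext}(J)\mid\mathrm{Ext},V_0)\ge\mathbb P(\mathcal G)\ln|\mathcal C|-2m_2\,p\,e^{I_0}|\mathcal C|.$$
The string $C$ is independent of $(J,\mathrm{Ext},V_0)$. Therefore, by (14),
$$I(C;V_B)\le\ln|\mathcal C|-H(\mathrm{Ext}(J)\mid\mathrm{Ext},V_0)\le\frac{\epsilon\ln|\mathcal C|}{2n^2}+\frac\epsilon2\le\epsilon.$$

**(iii) Binding.** Condition on Alice's private randomness. She receives nothing during (C1), so this fixes her transmitted vector $\mathbf z$, with $\|\mathbf z\|^2\le nP'$, and her variance $s^2$. Call $\mathbf x\in\Sigma$ *plausible* if it passes both tests (15) with probability greater than $\epsilon/8$ when $\mathbf Y=\mathbf z+\mathbf N$.

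**Claim 1.** Every plausible $\mathbf x$ satisfies
$$\|\mathbf z-\mu\mathbf x\|^2\le n\big[\mu E_*+(\kappa+o(1))\tau\big],$$
where the $o(1)$ term is uniform in $\mathbf z,s,\mathbf x$.

The proof is in Appendix D. Call a cell plausible if it contains a plausible point. Cells have diameter at most $1/n$. So, for large $n$, every point $\mathbf x$ of a plausible cell satisfies
$$\|\mathbf z-\mu\mathbf x\|^2\le n(\mu E_*+\kappa''\tau)<\|\mu\mathbf x\|^2.$$
The angle between such an $\mathbf x$ and $\mathbf z$ is at most the acute angle $\phi$ given by $\sin^2\phi=(\mu E_*+\kappa''\tau)/(\mu^2P)$.

A cap of angle $\phi$ has measure
$$\frac{\int_0^\phi\sin^{n-2}\theta\,d\theta}{\int_0^\pi\sin^{n-2}\theta\,d\theta}\le\sin^{n-1}\phi=p.$$
The inequality follows by substituting $\sin\theta=\sin\phi\,\sin\theta'$ in the numerator. Thus at most $m_0$ cells of measure $p/m_0$ are plausible. There are at most $m_0$ smaller cells in total. Hence at most $m_1$ cells are plausible, and this set is fixed before $G_1$ is drawn.

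The probability that some value of $G_1$ is shared by $n^2$ plausible cells is at most
$$m_1\binom{m_1}{n^2}m_1^{-n^2}\le\frac{m_1}{(n^2)!}\le\frac\epsilon8$$
for large $n$. Outside this event, fewer than $n^2$ plausible cells agree with Alice's answer $h_1$. She gives that answer before seeing $G_2$. So two of these cells collide under $G_2$ with probability at most $n^4/(2m_2)\le\epsilon/8$.

Two accepted openings with different strings must lie in different cells with the same two hash values. Outside the two events above, one of them is therefore not plausible. Bob's messages are independent of $\mathbf N$, and hence so are Alice's openings. For each opening, the probability that it is not plausible and yet passes (15) is at most $\epsilon/8$. Alice thus succeeds with probability at most $4\cdot\epsilon/8<\epsilon$. ∎

### D. Proof of Claim 1

Put $q=\|\mathbf z\|^2/n$ and $d=\|\mathbf z-\mu\mathbf x\|^2/n$. We may assume $d\ge\mu E_*$, since otherwise there is nothing to prove. Expanding $F_j$ gives
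$$nF_j=n\big[d-(1-j)q+js^2-\mu^2P\big]+j(\|\mathbf N\|^2-ns^2)+2\langle j\mathbf z-\mu\mathbf x,\mathbf N\rangle.$$
The corresponding variance in Lemma 1 is
$$\sigma_j^2=2j^2s^4+4s^2\big[jd-j(1-j)q+(1-j)\mu^2P\big].\tag{17}$$
Since $\mathbf x$ is plausible, the mean of $F_j$ exceeds the threshold in (15) by at most $t_1\sigma_j$. Using $(\mu-1)^2P+E_*=\mu E_*$, we obtain, for $j\in\{\omega,1\}$,
$$0\le d-\mu E_*\le(1-j)(q-\mu P)+j(s_*^2-s^2)+t_1\big(\|\alpha(j)\|+\sigma_j\big)+\delta^2t_1^2.\tag{18}$$

First take $j=1$. Since $\sigma_1\le\sqrt2\,\delta^2+2\delta\sqrt d$, inequality (18) bounds $d$ by a constant. Hence $q,\sigma_1,\sigma_\omega$ are also bounded. The same inequality then gives $s^2\le s_*^2+O(t_1)$.

Now take $j=\omega$. If $\omega<1$, the definition of $\Omega$ gives $P'=\mu P$, so $q\le\mu P$. If $\omega>0$, it gives $s_*=\gamma\le s$. Thus the first two terms on the right of (18) are both nonpositive. It follows that
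$$d=\mu E_*+O(t_1),\qquad(1-\omega)q=(1-\omega)\mu P+O(t_1).$$
Substituting these estimates and the bound on $s^2$ into (17) yields
$$\sigma_\omega^2\le2\omega^2s_*^4+4s_*^2\mu\big[(1-\omega)^2P+E_*\big]+O(t_1)=\|\beta(\omega)\|^2+O(t_1).$$
One more use of (18) gives $d\le\mu E_*+(\kappa+o(1))t_1$. All implied constants depend only on $P,P',\gamma,\delta$, and $t_1=(1+o(1))\tau$. ∎

### E. Proof of Lemma 2

Put $r=v_1/v_0$. Under $\mathbb Q$, write $O_i=m_i+\sqrt{v_1}\,\Xi_i$, where $\Xi_i$ is standard normal and independent of the past. The log-likelihood ratio equals
$$\sum_{i=1}^n\Big[\frac{r-1-\ln r}2+\frac{r-1}2(\Xi_i^2-1)-\frac{\sqrt{v_1}}{v_0}d_i\Xi_i+\frac{d_i^2}{2v_0}\Big].$$
Since $\sum_iX_i^2\le nP$, this is at most $\Lambda+S_1+S_2+S_3$, where
$$S_1=\frac{r-1}2\sum_i(\Xi_i^2-1),\qquad S_2=-\frac{\sqrt{v_1}}{v_0}\sum_id_i\Xi_i,$$
$$S_3=\frac1{2v_0}\sum_i\big(2\eta X_i\Gamma_i+\Gamma_i^2-g\big).$$
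Each of these is a sum of martingale differences. For $0<r\le2$ we have $(r-1)^2\le4(r-1-\ln r)$. Consequently,
$$\mathbb ES_1^2=\frac{n(r-1)^2}2\le4\Lambda,\qquad\mathbb ES_2^2\le\frac{nr(\eta^2P+g)}{v_0}\le4\Lambda,$$
$$\mathbb ES_3^2\le\frac{n(4\eta^2Pg+2g^2)}{4v_0^2}\le\frac{2\Lambda^2}n.$$
Thus $\mathbb E(S_1+S_2+S_3)^2\le24(\Lambda+\Lambda^2/n)$, and Chebyshev's inequality gives (2). ∎
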